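\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}\left(#1\,\|\,#2\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Proving the Maximum Entropy Principle without Convex Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum entropy principle identifies an exponential tilt as the smallest change to a base distribution, in Kullback--Leibler divergence, that meets a moment constraint.
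The difficult part is to show that a tilt with the desired moment exists.
We give a short, self-contained proof that covers arbitrary sample spaces, unbounded statistics and redundant constraints.
We minimize the normalizing constant over the span of the attainable calibration errors and make two observations: (1) the inequality $e^t\ge\max(t,0)$ forces a minimizer to exist, and (2) the error of the resulting tilt lies in that span, so it is orthogonal to itself.
The proof needs no duality, no separation theorem and no reduction to a minimal exponential family.
It also shows what remains of the principle when the usual tail condition fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is miscalibrated when the average of a statistic over its samples misses a prescribed target.
\citet{smith2025} correct such errors by fine-tuning, and one of their two algorithms aims at an exponential tilt of the base model.
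The justification is their main theorem, the maximum entropy principle (their Theorem~2.1, stated precisely as Theorem~C.3).
Their proof uses Fenchel--Rockafellar duality on a space of densities, and it imports the existence of the tilt from \citet[Theorem~3.3]{wainwright2008}.

We prove the whole theorem, existence included, in three short steps.
The only tools are Fatou's lemma, dominated convergence, and the fact that a lower semicontinuous function attains its minimum on a compact set.
We never use convexity of the log-normalizer or of the set of moments.

\textbf{Problem statement.}
Let $P$ be a probability measure on a measurable space $X$, let $h:X\to\R^d$ be measurable, and fix a target $h^\ast\in\R^d$.
Write $\cP(P)$ for the probability measures with a density with respect to $P$.
Call $Q\in\cP(P)$ \emph{calibrated} if $\E_Q\|h\|<\infty$ and $\E_Q[h]=h^\ast$.
The maximum entropy problem is
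\begin{equation}\label{eq:problem}
\inf\left\{\KL{Q}{P}\ :\ Q\in\cP(P)\text{ is calibrated}\right\},
\end{equation}
where $\KL{Q}{P}=\E_Q[\log (dQ/dP)]$.

\textbf{Related work.}
The principle is classical \citep{jaynes1957,kullback1959,csiszar1975}, and so is the plan of finding the tilt by minimizing a normalizing constant.
In statistics, this plan is carried out for minimal families, meaning those without redundant constraints \citep{barndorff1978,brown1986,bickel2001,wainwright2008}.
In mathematical finance, it is carried out after assuming or arranging that all exponential moments are finite \citep{rogers1994,follmer2016}.
Recently, \citet{dymetman2026} gave an elementary treatment whose existence proof has both restrictions and also takes $X$ countable.

The closest arguments to ours are those of \citet{rogers1994} and \citet{wainwright2008}.
Both of our observations also have counterparts in a proof by \citet{rokhlin2008} of a different theorem.
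Our contribution is to combine these ideas on the span of the attainable errors.
On that space the hypotheses apply directly as stated, and the usual preparatory results can be dropped.
Appendix~\ref{app:related} gives detailed credit and a step-by-step comparison.

\section{Calibrating by Minimizing the Normalizing Constant}\label{sec:main}

In Section~\ref{sec:statement} we state the theorem under the assumptions of \citet[Appendix~C.1]{smith2025}, and in Section~\ref{sec:proof} we prove it.
We center the statistic at its target and define
\[
g=h-h^\ast,\qquad Z(\alpha)=\E_P\big[e^{\alpha^\top g}\big]\in(0,\infty].
\]
When $Z(\alpha)<\infty$, the \emph{tilt} $P_\alpha$ is the distribution with
\[
dP_\alpha/dP=e^{\alpha^\top g}/Z(\alpha)\ \propto\ e^{\alpha^\top h}.
\]
The set of attainable moments and the span of the attainable errors are
\[
\cM=\left\{\E_Q[h]\ :\ Q\in\cP(P),\ \E_Q\|h\|<\infty\right\},\qquad V=\operatorname{span}(\cM-h^\ast).
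\]

\textbf{Example.}
Let $h$ be the one-hot encoding of $d$ classes with base probabilities $\pi_i>0$, and let $h^\ast$ be a probability vector with positive entries.
The constraints are redundant, since the coordinates of $h$ sum to one.
Here $\cM$ is the simplex and $V=\{\alpha:\sum_i\alpha_i=0\}$.
The calibrated tilt has parameters $\alpha_i=\log(h_i^\ast/\pi_i)+b$ for any $b\in\R$, and the requirement $\alpha\in V$ selects one value of $b$.

\subsection{Precise Statement}\label{sec:statement}

The first assumption concerns the position of the target.

\begin{assumption}[Interior target]\label{ass:interior}
The target $h^\ast$ belongs to the relative interior of $\cM$.
That is, there is an $\varepsilon>0$ such that $h^\ast+v\in\cM$ for all $v\in V$ with $\|v\|\le\varepsilon$.
\end{assumption}

The second concerns the tails of $h$, and holds automatically when $h$ is bounded.

\begin{assumption}[Open parameter space]\label{ass:open}
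The set $\Xi=\{\alpha\in\R^d:Z(\alpha)<\infty\}$ is open.
\end{assumption}

Centering does not change $\Xi$, so these are exactly Assumptions~C.1 and~C.2 of \citet{smith2025}.
The version of the theorem in their main text leaves the second one unstated.
Section~\ref{sec:tails} shows that it cannot be omitted.

\begin{mdframed}
\begin{theorem}[Maximum entropy principle]\label{thm:main}
Under Assumptions~\ref{ass:interior} and~\ref{ass:open}, there is an $\alpha^\ast\in\Xi$ such that $P_{\alpha^\ast}$ is calibrated.
This tilt is the unique solution of \eqref{eq:problem}.
\end{theorem}
\end{mdframed}

\subsection{A Direct Proof}\label{sec:proof}

We first minimize $Z$ over $V$, then show that the corresponding tilt is calibrated, and lastly compare it with any other calibrated distribution.
Each assumption is used once.
We write $t_+=\max(t,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
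\textbf{Step 1: $Z$ attains its minimum on $V$.}
By Fatou's lemma, both $Z$ and $N(\alpha)=\E_P[(\alpha^\top g)_+]$ are lower semicontinuous.
For each unit vector $u\in V$, Assumption~\ref{ass:interior} supplies a $Q\in\cP(P)$ with $\E_Q[g]=\varepsilon u$, so that $\E_Q[u^\top g]>0$.
The event $\{u^\top g>0\}$ therefore has positive probability under $Q$, hence under $P$, and so $N(u)>0$.
By compactness, $N\ge c$ on the unit sphere of $V$ for some $c>0$.
Since $e^t\ge t_+$,
\begin{equation}\label{eq:growth}
Z(\alpha)\ \ge\ N(\alpha)\ \ge\ c\|\alpha\|\qquad\text{for all }\alpha\in V.
\end{equation}
Thus $\{\alpha\in V:Z(\alpha)\le1\}$ is compact.
It contains $0$, so $Z$ attains its minimum over $V$ at some $\alpha^\ast\in\Xi$.
Put $Q^\ast=P_{\alpha^\ast}$.

\medskip\noindent
\textbf{Step 2: $Q^\ast$ is calibrated.}
For $v\in\R^d$, let $y=v^\top g$ and
\[
\phi_v(t)=\E_{Q^\ast}[e^{ty}]=Z(\alpha^\ast+tv)/Z(\alpha^\ast).
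\]
By Assumption~\ref{ass:open}, $\phi_v(\pm\delta)<\infty$ for some $\delta>0$.
The exponential series gives
\[
\left|\frac{e^{ty}-1}{t}\right|\le\frac{e^{\delta|y|}}{\delta}\le\frac{e^{\delta y}+e^{-\delta y}}{\delta}\qquad\text{for }0<|t|\le\delta.
\]
By dominated convergence, $y$ is $Q^\ast$-integrable and $\phi_v'(0)=\E_{Q^\ast}[y]$.
As $v$ was arbitrary, the error $m=\E_{Q^\ast}[g]$ exists, and $m\in V$ by the definition of $V$.
So the line $\alpha^\ast+tm$ stays in $V$, and $\phi_m$ is smallest at $t=0$.
Hence
\[
0=\phi_m'(0)=\E_{Q^\ast}[m^\top g]=\|m\|^2 .
\]

\medskip\noindent
\textbf{Step 3: $Q^\ast$ is the unique solution.}
Let $Q$ be calibrated.
Since $dQ^\ast/dP>0$, the density $s=dQ/dQ^\ast$ exists, and $Q$-almost surely
\[
\log(dQ/dP)=\log s+(\alpha^\ast)^\top g-\log Z(\alpha^\ast).
\]
The middle term has mean zero under $Q$, so, with the value $+\infty$ allowed,
\begin{equation}\label{eq:identity}
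\KL{Q}{P}=\KL{Q}{Q^\ast}-\log Z(\alpha^\ast).
\end{equation}
Finally, $\KL{Q}{Q^\ast}=\E_{Q^\ast}[s\log s-s+1]$, and the integrand is nonnegative and vanishes only at $s=1$.
So the calibrated distribution $Q^\ast$ is the unique minimizer of \eqref{eq:identity}.
\end{proof}

\textbf{Remark.}
The dual problem that \citet[Section~2.2]{smith2025} use to compute $\alpha^\ast$ comes out as a consequence.
For any $\alpha\in\R^d$, the inequality $e^t\ge1+t$ and Step~2 give
\[
Z(\alpha)/Z(\alpha^\ast)=\E_{Q^\ast}\big[e^{(\alpha-\alpha^\ast)^\top g}\big]\ge1 .
\]
Therefore $\alpha^\ast$ maximizes $-\log Z(\alpha)=\alpha^\top h^\ast-\log\E_P[e^{\alpha^\top h}]$ over all of $\R^d$.
By \eqref{eq:identity}, the maximum equals the value of \eqref{eq:problem}.

\section{Heavy Tails: When the Tilt Succeeds and Fails}\label{sec:tails}

We next ask what holds under Assumption~\ref{ass:interior} alone.
Nothing in this section is needed for Theorem~\ref{thm:main}.

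\textbf{A target that no tilt attains.}
Let $P$ have density $2x^{-3}$ on $[1,\infty)$, so that its mean is $2$.
Take $h(x)=x$ and $h^\ast=3$.
Uniform distributions on intervals show that $\cM=(1,\infty)$, so Assumption~\ref{ass:interior} holds.
However, $\Xi=(-\infty,0]$, and for $\alpha\le0$,
\[
\E_P\big[(x-2)e^{\alpha x}\big]=\E_P\big[(x-2)(e^{\alpha x}-e^{2\alpha})\big]\le0 .
\]
Every tilt has mean at most $2$, and none is calibrated.

\textbf{The tilt is the only candidate.}
Step~1 and the identity \eqref{eq:identity} do not use Assumption~\ref{ass:open}.
Together with a truncation argument, they show that the conclusion of Theorem~\ref{thm:main} fails only when \eqref{eq:problem} has no solution at all.

\begin{proposition}\label{prop:tails}
Suppose Assumption~\ref{ass:interior} holds, and let $\alpha^\ast$ minimize $Z$ over $V$.
Then the infimum in \eqref{eq:problem} equals $-\log Z(\alpha^\ast)$.
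It is attained if and only if $P_{\alpha^\ast}$ is calibrated, and in that case $P_{\alpha^\ast}$ is the unique solution.
\end{proposition}

This fact is known from the theory of generalized information projections \citep{csiszar1984,csiszar2003}.
Appendix~\ref{app:tails} derives it from the three steps above.

\section{Conclusion}

On the span of the attainable errors, the maximum entropy principle reduces to one lower bound, one derivative and one identity.
This span is small enough that the interior assumption makes $Z$ grow in each of its directions.
It is also large enough to contain the error of the optimal tilt, which forces that error to vanish.

The argument does depend on having finitely many constraints, since it uses compactness of the unit sphere.
It yields $\|\alpha^\ast\|\le1/c$, but gives no estimate of the constant $c$ in \eqref{eq:growth}, which can be very small when the constraints involve rare events.

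\appendix

\section{Extended Discussion of Related Work}\label{app:related}

Our proof shortens the classical variational argument, and we claim no new strategy.
Here we go through the earlier proofs known to us, recording what we take from each and which of its steps we avoid.

\textbf{Exponential families.}
That every interior moment is the mean of a tilt is proved by \citet[Theorem~9.2]{barndorff1978}, \citet[Theorem~3.6]{brown1986} and \citet[Theorem~3.3]{wainwright2008}.
See \citet[Theorem~3.3]{csiszar1975} for the formulation in terms of divergence.
The shortest complete route to Theorem~\ref{thm:main} that we know in this literature has five parts:
\begin{enumerate}
\item Pass to a minimal family. One shows that $h$ lies almost surely in the affine hull of $\cM$, changes coordinates, and transfers both assumptions.
\item Show that $h$ falls with positive probability in each open half-space whose boundary passes through $h^\ast$.
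\item Deduce that a minimizer exists. One shows that $\log Z$ is closed and convex and diverges along each ray, and then applies the attainment theorem for convex functions without directions of recession.
\item Differentiate at the minimizer.
\item Verify optimality and uniqueness.
\end{enumerate}
We keep parts 2, 4 and 5, and prove each in a few lines.
Part 1 disappears: we need only the \emph{mean} of $g$ to lie in $V$, and this holds by definition.
In part 3, the bound \eqref{eq:growth} replaces convexity, the analysis along rays and the recession theorem.
\citet[Theorem~2.3.1]{bickel2001} also handle part 3 by elementary means, using sequences of parameters that approach infinity or the boundary of $\Xi$.
Their theorem takes full rank and the half-space condition as hypotheses, so parts 1 and 2 must still be added to it.

\textbf{Martingale measures.}
Finding an equivalent distribution under which $g$ has mean zero is the one-period case of the fundamental theorem of asset pricing.
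\citet{rogers1994} does so by optimizing an expected utility and reading off the first-order condition, which is the plan of our Steps~1 and~2.
In that problem one may first reweight $P$ to obtain the required integrability.
That is not possible here, since reweighting changes the objective in \eqref{eq:problem}.
\citet[Sections~3.1--3.2]{follmer2016} connect the construction to relative entropy when all exponential moments are finite.
They express the interior condition through the convex hull of the support, which is related to attainable moments by a separation argument.

\citet[Lemma~4]{rokhlin2008} shows that the expected negative part of a linear form grows to infinity on the span of the support.
Up to sign, this is our function $N$.
His proof of his Lemma~3 also ends by pairing a mean with itself, as our Step~2 does.
He uses these devices within a separation argument in $L^\infty$, which produces a bounded density and does not address exponential tilts or entropy.

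\textbf{Elementary accounts of maximum entropy.}
Step~3 is the classical argument of \citet{kullback1959} and \citet{csiszar1975}.
\citet{strimmer2026} and \citet{dymetman2026} give recent expositions of it.
\citet[Proposition~19]{dymetman2026} also proves existence when $X$ is countable, $\Xi=\R^d$, and $h^\ast$ lies in the full-dimensional interior of $\cM$.
He surrounds the target by finitely many values of $h$ using Carath\'eodory's theorem, and bounds $Z$ from below by the contribution of a single atom.
The bound \eqref{eq:growth} requires neither atoms nor Carath\'eodory's theorem.

\section{The Maximum Entropy Problem without a Tail Condition}\label{app:tails}

We apply Steps~1 and~2 on events where $g$ is bounded.
This produces calibrated distributions whose divergences approach the lower bound in \eqref{eq:identity}.

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
By \eqref{eq:identity}, every calibrated $Q$ satisfies $\KL{Q}{P}\ge-\log Z(\alpha^\ast)$, with equality exactly when $Q=P_{\alpha^\ast}$.
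It therefore suffices to show that the infimum is at most $-\log Z(\alpha^\ast)$.

Let $B_n=\{\|g\|\le n\}$, and define the finite, continuous functions
\[
Z_n(\alpha)=\E_P\big[e^{\alpha^\top g}\one_{B_n}\big],\qquad
N_n(\alpha)=\E_P\big[(\alpha^\top g)_+\one_{B_n}\big].
\]
Since $N_n\uparrow N$, the increasing open sets $\{N_n>0\}$ cover the unit sphere of $V$.
By compactness, there are $n_0$ and $c_0>0$ such that $P(B_{n_0})>0$ and $N_{n_0}\ge c_0$ on this sphere.
For $n\ge n_0$ we then have $Z_n(\alpha)\ge c_0\|\alpha\|$ on $V$ and $Z_n(0)\le1$.
So $Z_n$ has a minimizer $\alpha_n$ over $V$, and $\|\alpha_n\|\le1/c_0$.

Let $Q_n$ have density $e^{\alpha_n^\top g}\one_{B_n}/Z_n(\alpha_n)$ with respect to $P$.
Its error $\E_{Q_n}[g]$ lies in $V$, so Step~2, with $Z_n$ in place of $Z$, shows that $Q_n$ is calibrated.
It follows that
\[
\KL{Q_n}{P}=-\log Z_n(\alpha_n).
\]
Pass to a subsequence along which $\alpha_n\to\beta\in V$.
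Fatou's lemma gives $\liminf_n Z_n(\alpha_n)\ge Z(\beta)\ge Z(\alpha^\ast)$.
Along this subsequence, therefore, $\limsup_n\KL{Q_n}{P}\le-\log Z(\alpha^\ast)$.
\end{proof}

\end{document}
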